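# When Rivals Mirror: Victory Rules and Reward Alignment in Team Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two managers divide victory-contingent rewards among players who fight pairwise battles. Under majority rule they are known to choose identical shares. We ask which monotone victory rules have this property. For Tullock battles with powers in $(1/2,1]$, a pure-strategy equilibrium exists at every cost profile if and only if the rule is a quota on the number of battles won. A given manager never gains from leaving the common schedule if and only if her winning coalitions are the spanning sets of a matroid. At fixed costs, large contests single out weighted rules instead. With bounded integer weights, a close race, and a coprimality condition on the contested weights, a large contest has a unique equilibrium, which is pure and aligned, for all Tullock powers up to one. Conversely, a rule based on win counts in a fixed number of large contested groups admits a pure equilibrium only if it is approximately a weighted rule.

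## 1 Introduction

A contest fought in many battles needs a rule that turns local results into a winner. A team tie counts matches, an electoral college weights states, and a bill must pass two chambers. The rule determines whose success a team needs, and hence how its manager should divide the rewards of victory. Kuang, Lu and Zhu (2026a) find that under simple majority, rival managers divide their budgets in exactly the same proportions, however different their teams are. They call this *reward schedule alignment* and ask how far it extends to other victory rules.

A three-battle example shows what can go wrong. Team $A$ wins if it takes battle 1, or both battles 2 and 3. Battles are lotteries, budgets are equal, and at equal rewards $A$'s players win with probabilities $1/7$, $1/3$ and $1/3$. Copying the rival's schedule gives $A$ a winning probability of $5/21$. But $A$ can beat this against any schedule. If the rival puts at most half her budget on battle 1, $A$ stakes everything there. Otherwise $A$ stakes everything on battles 2 and 3. Either way it wins with probability at least $1/4$. Since the rival could hold $A$ to $5/21$ by copying, no pure equilibrium exists. We call a position in which one battle substitutes for two others a *fork*.

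Our first result is that forks are the only obstruction to alignment at all costs. Consider any monotone rule in which every battle matters, and Tullock battles with powers in $(1/2,1]$. A manager is content with the common schedule at every cost profile exactly when she has no fork. This happens exactly when her winning coalitions are the spanning sets of a matroid. Both managers are content exactly when the rule is a quota on the number of battles won. Among rules that treat the teams alike, this characterizes simple majority. Under any other rule, pure equilibrium fails on an open set of costs.

That classification asks for existence at all costs. An analyst of an election faces a different question: at the costs actually prevailing, does a large contest have an equilibrium in pure strategies? Here the dividing line moves from quota rules to weighted rules. We prove that a weighted rule with bounded integer weights has a unique equilibrium, pure and aligned, once the battles are numerous. The race must be close, and the weights that occur frequently among contested battles must have no common divisor. The equilibrium is exact, and the result covers lottery battles with unequal budgets and costs.

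We also prove a converse. Suppose the winner depends on the win counts in a fixed number of large contested groups, and Tullock powers are bounded away from zero. A pure equilibrium at a *single* cost profile then forces the rule to agree with a weighted rule with probability close to one.

Why does the shape of the rule matter so much? Under every rule, a manager who sees her rival's schedule can copy it. A pure equilibrium therefore requires that neither manager can improve on copying. Specializing costs something, because rewards have diminishing returns. It also gains something if the team has alternative routes to victory. A matroid makes the routes close enough to one another that the cost always prevails. In a large contest, shifting a group's win count by one standard deviation is nearly free of diminishing returns. Any bend in the boundary between victory and defeat can then be exploited by one of the managers, so the boundary must be flat.

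Two further results concern quota rules. We identify the exact curvature condition under which a common battle technology supports alignment at all costs, for quotas other than the two extremes. We also show that, under the strict form of this condition, allowing managers to set rewards after observing early results leaves winning probabilities unchanged.

The results have limits. Battles are independent, depend only on relative stakes, and rewards are contingent only on team victory. The all-costs classification does not cover powers at or below $1/2$. The size thresholds in the large-contest theorems are not explicit. We do not solve for mixed equilibria where pure ones fail.

The closest work is Kuang, Lu and Zhu (2026a), which builds on Fu, Lu and Pan (2015). Their revision (2026b) proves existence and uniqueness for every quota when winning odds are concave. It also gives a weighted-majority example without a pure equilibrium, and shows that Tullock powers cannot exceed one in their majority theorem. Sufficiency of quota rules is thus theirs, apart from our weaker curvature condition. The classification of all rules and the large-contest theorems are the contributions of this paper.

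The allocation game is also a Blotto game with noisy battles (Friedman, 1958; Snyder, 1989; Klumpp and Polborn, 2006). For weighted majority, Lake (1979) derives allocations proportional to Banzhaf power, and Duffy and Matros (2015) extend the candidate to unequal budgets and verify small cases. Kim and Kim (2019) assert existence in general, which the example of Kuang, Lu and Zhu (2026b) refutes. Strömberg (2008) works with a normal approximation. Our Theorem 3 gives conditions under which the pivotality allocation is an equilibrium of the exact game. Klumpp, Konrad and Solomon (2019) treat sequential allocation with identical battles. A related agreement between opponents about where to play arises in the random-turn games of Peres, Schramm, Sheffield and Wilson (2007).

Our log-concavity lemma rests on the theory of Brändén and Huh (2020); see also Anari, Oveis Gharan and Vinzant (2021). It is the Poisson counterpart of Theorem 5.1 of Kovačević (2026), which treats a fixed number of draws from a matroid. The local estimates for large contests use exponential tilting, as in Odlyzko and Richmond (1985).

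Section 2 presents the model and Section 3 the main theorems. Section 4 takes up technologies, renegotiation and applications, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Model

Teams $A$ and $B$ meet in $n$ battles, $t\in\mathcal N=\{1,\dots,n\}$, each fought by its own pair of players. Outcomes are independent given efforts. We write $T+t$ and $T-t$ for adding and removing a battle.

A *victory rule* is a family $\mathcal W_A$ of subsets of $\mathcal N$. Team $A$ wins if the set of battles it takes lies in $\mathcal W_A$, and $B$ wins otherwise. Thus $\mathcal W_B=\{T:\mathcal N\setminus T\notin\mathcal W_A\}$. Throughout, supersets of winning sets are winning, and every battle matters: for each $t$ there is $T\notin\mathcal W_A$ with $T+t\in\mathcal W_A$.

The rule is *weighted* if $\mathcal W_A=\{T:\sum_{t\in T}w_t\ge Q\}$ for some weights $w_t\geq0$ and threshold $Q$. It is a *quota rule* if $\mathcal W_A=\{T:|T|\ge q\}$. It is *neutral* if $\mathcal W_A=\mathcal W_B$.

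Manager $i$ has a budget $W_i>0$ and maximizes her team's winning probability. The managers simultaneously announce *schedules* $\mathbf x$ and $\mathbf y$ in the unit simplex $\Delta\subset\mathbb R^n$. The players in battle $t$ receive $W_Ax_t$ and $W_By_t$, respectively, if their team wins. Let $k=W_B/W_A$.

### 2.1 Contest Technology

A player's stake is her reward times the probability that her battle decides the contest. Under any rule this probability is the same for the two opponents. It therefore cancels when the technology is homogeneous of degree zero (Fu, Lu and Pan, 2015; Kuang, Lu and Zhu, 2026a, Lemmas 1 and 2). We start from the resulting reduced form. Team $A$ wins battle $t$ with probability $P_t(x_t/y_t)$, where

$$P_t(z)=\phi_t(\rho_tz/k).$$

Here $\rho_t>0$ is the ratio of $B$'s marginal effort cost to $A$'s, and we call $\boldsymbol\rho$ the *cost profile*. Each $\phi_t$ has a continuous positive derivative on $(0,\infty)$, with limits $\phi_t(0)=0$ and $\phi_t(\infty)=1$.

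A battle funded by only one manager goes to her team, and an unfunded battle is a coin toss. As in Kuang, Lu and Zhu (2026a), equilibrium refers to the allocation game completed by these conventions.

**Assumption 1.** *For every $t$, the functions $-\log(1-\phi_t(z))$ and $-\log\phi_t(1/z)$ are strictly concave on $(0,\infty)$.*

In words, each player's probability of losing is strictly log-convex in her own reward. The two functions equal $\log(1+\text{winning odds})$ for the respective players. Concave winning odds, the condition of Kuang, Lu and Zhu, therefore imply Assumption 1.

**Leading example (power form).** A Tullock battle has $\phi_t(z)=z^{r_t}/(1+z^{r_t})$. It satisfies Assumption 1 for $r_t\in(0,1]$, and it is a *lottery* if $r_t=1$. A multiplicative bias can be absorbed into $\rho_t$.

### 2.2 Preliminaries

Let $F(\mathbf p)$ be the probability that $A$ wins the contest when it wins battle $t$ with probability $p_t$. The *pivotality* $\theta_t(\mathbf p)=\partial F/\partial p_t$ is the probability that battle $t$ is decisive. It is positive on $(0,1)^n$.

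Let $U(\mathbf x,\mathbf y)$ be $A$'s payoff. For a vector $\mathbf z\ge0$ of share ratios, put

$$G(\mathbf z)=F\bigl(P_1(z_1),\dots,P_n(z_n)\bigr).$$

Identical interior schedules give the probabilities $p_t^*=P_t(1)$ and the *mirror value* $V^*=G(\mathbf 1)$. Write $\theta_t^*=\theta_t(\mathbf p^*)$. The *salience* of battle $t$ and the *salience schedule* $\mathbf s$ are

$$S_t=\frac{\partial G}{\partial z_t}(\mathbf 1)=\theta_t^*P_t'(1)>0,\qquad s_t=\frac{S_t}{\sum_uS_u}.$$

For Tullock battles, $S_t=r_t\,p_t^*(1-p_t^*)\,\theta_t^*$, the formula of Kuang, Lu and Zhu.

Team $B$'s counterpart of $G$ is $1-G(1/z_1,\dots,1/z_n)$, which has the same gradient at $\mathbf 1$. Every statement about $A$ thus has a counterpart for $B$ with the same $\mathbf s$.

**Lemma 1.** *If $\mathbf y\in\Delta$, $\mathbf z\ge0$ and $\mathbf y\cdot\mathbf z\le1$, then $\sup_{\mathbf x}U(\mathbf x,\mathbf y)\ge G(\mathbf z)$.*

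We call such a vector $\mathbf z$ *affordable* against $\mathbf y$.

## 3 Equilibrium Characterization

We first show that there is only one candidate for a pure equilibrium. We then determine when the candidate survives all deviations.

### 3.1 Reward Schedule Alignment

The following proposition holds for every rule and does not use Assumption 1.

**Proposition 1.** *For every $\mathbf x,\mathbf y\in\Delta$,*

$$\inf_{\mathbf y'}U(\mathbf x,\mathbf y')\le V^*\le\sup_{\mathbf x'}U(\mathbf x',\mathbf y).$$

*The first inequality is strict unless $\mathbf x=\mathbf s$, and the second is strict unless $\mathbf y=\mathbf s$. Hence $(\mathbf s,\mathbf s)$ is the only possible pure equilibrium.*

**Proof.** The vector $\mathbf 1$ is always affordable, which gives the second inequality. If $\mathbf y\ne\mathbf s$, let $\mathbf d\neq0$ be the component of $\mathbf s$ orthogonal to $\mathbf y$. For small $\varepsilon>0$, the vector $\mathbf 1+\varepsilon\mathbf d$ is affordable. It yields more than $V^*$, because $\nabla G(\mathbf 1)$ is a positive multiple of $\mathbf s$ and $\mathbf s\cdot\mathbf d>0$. The first inequality is symmetric. At a pure equilibrium the infimum and the supremum coincide, so neither inequality is strict. ∎

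**Lemma 2.** *If $\mathbf s$ is each manager's unique best response to $\mathbf s$, then $(\mathbf s,\mathbf s)$ is the unique equilibrium, even among mixed strategies.*

**Proof.** Any equilibrium $(\mu,\nu)$ satisfies $U(\mu,\mathbf s)\ge U(\mu,\nu)\ge U(\mathbf s,\nu)\ge V^*$. Since $U(\mathbf x,\mathbf s)<V^*$ for $\mathbf x\ne\mathbf s$, the strategy $\mu$ is concentrated on $\mathbf s$. The same argument applies to $\nu$. ∎

### 3.2 Main Results

**Theorem 1 (Victory rules).** *Fix any budgets.*

*(i) Under a quota rule and Assumption 1, $(\mathbf s,\mathbf s)$ is the unique equilibrium at every cost profile, even among mixed strategies.*

*(ii) Under any other rule, with Tullock powers $r_t\in(1/2,1]$, there is a nonempty open set of cost profiles with no pure equilibrium. With lottery battles, the set can be chosen so that at every pure profile some manager can gain more than $1/200$.*

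The bound $1/200$ depends neither on the rule nor on the number of battles.

A quota rule is neutral exactly when $n=2q-1$. This gives a characterization in the spirit of May (1952), in which equal treatment of battles is a conclusion.

**Corollary 1.** *With Tullock powers in $(1/2,1]$, simple majority over an odd number of battles is the only neutral rule that has a pure equilibrium at every cost profile.*

Behind Theorem 1 is a finer result about one manager at a time.

**Definition 1 (Fork).** Team $i$ has a *fork* if there are a set $C$ and distinct battles $a,b,c\notin C$ such that

$$C+a\in\mathcal W_i,\qquad C+b+c\in\mathcal W_i,\qquad C+b\notin\mathcal W_i,\qquad C+c\notin\mathcal W_i.$$

A team that has won exactly $C$ among the other battles then needs either $a$, or both $b$ and $c$.

**Definition 2 (Matroidal objective).** Let $\mathcal I_i=\{I:\mathcal N\setminus I\in\mathcal W_i\}$ be the sets of battles that team $i$ can lose and still win. We call $\mathcal W_i$ *matroidal* if $\mathcal I_i$ has the augmentation property: whenever $I,I'\in\mathcal I_i$ and $|I|<|I'|$, some $t\in I'\setminus I$ satisfies $I+t\in\mathcal I_i$.

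Thus $\mathcal I_i$ is the family of independent sets of a matroid. Equivalently, $\mathcal W_i$ is the family of spanning sets of the dual matroid.

**Theorem 2 (One manager).** *Fix budgets and Tullock powers $r_t\in(1/2,1]$. The following are equivalent.*

*(a) Team $A$ has no fork.*

*(b) $\mathcal W_A$ is matroidal.*

*(c) For all technologies satisfying Assumption 1, all costs and all interior $\mathbf y$, the payoff $U(\cdot,\mathbf y)$ is log-concave on the interior of $\Delta$.*

*(d) With the given Tullock powers, $\mathbf s$ is a best response for $A$ to $\mathbf s$ at every cost profile.*

*If these conditions hold, then $\mathbf s$ is $A$'s unique best response to $\mathbf s$ for all costs and all technologies satisfying Assumption 1.*

Together with Proposition 1, this solves the game in which $B$ must announce first against a matroidal opponent. Her unique minimax schedule is $\mathbf s$, and $A$'s best reply is to copy it.

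We now hold costs fixed and let the contest be large. Take a weighted rule with integer weights $w_t\in\{1,\dots,m\}$ and an integer threshold $Q$. Call a weight value *$\delta$-frequent* at $\mathbf p$ if at least $\delta n$ battles carry that weight and have $p_t\in[\delta,1-\delta]$.

**Theorem 3 (Large weighted contests).** *For every integer $m\ge1$ and every $\delta\in(0,1/2)$ there are $n_0$ and $\eta>0$ with the following property. Suppose that Assumption 1 holds, $n\ge n_0$, and*

*(W1) the $\delta$-frequent weights at $\mathbf p^*$ have greatest common divisor one;*

*(W2) $\bigl|\sum_tw_tp_t^*-Q\bigr|\le\eta n$.*

*Then $(\mathbf s,\mathbf s)$ is the unique equilibrium, even among mixed strategies.*

The constants do not depend on budgets, costs or technologies. Condition (W2) allows an expected lead of order $n$, whereas the score fluctuates on the scale $\sqrt n$. It therefore covers races in which the underdog's chance is already exponentially small.

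With identical lottery players and equal budgets, $\theta_t^*$ is the Banzhaf index of battle $t$. Lake's allocation is then the unique equilibrium under the conditions of the theorem.

**Remark 1.** Condition (W1) cannot be dropped. Take identical lottery players and equal budgets. Use $2N$ battles of weight 7, one of weight 6 and seven of weight 1, with $Q=7N+7$. The last eight battles matter only when the first $2N$ split evenly, and $A$ then wins with probability $1/2$ under $(\mathbf s,\mathbf s)$.

The weight-6 battle is 63 times as pivotal as each weight-1 battle. Spreading its share over those seven battles multiplies their rewards by ten. This raises $A$'s conditional chance to $(10/11)^7>0.51$. So no pure equilibrium exists, however large $N$ is.

The last theorem is a converse to Theorem 3.

**Theorem 4 (Large contests must be nearly weighted).** *For every integer $J\ge1$ and all $\underline r,\varepsilon>0$ there is an $L$ with the following property. Suppose that the battles are Tullock with powers in $[\underline r,1]$. Suppose that they are partitioned into groups $\mathcal N_1,\dots,\mathcal N_J$, that the winner depends only on $A$'s number of wins in each group, and that*

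$$\sum_{t\in\mathcal N_j}p_t^*(1-p_t^*)\ge L\qquad\text{for every }j.$$

*If a pure equilibrium exists, there are nonnegative weights, constant within groups, and a real threshold whose weighted rule names the actual winner with equilibrium probability at least $1-\varepsilon$. The same holds, with probabilities $\mathbf p^*$, if neither manager can gain more than $1/L$ by deviating from $(\mathbf s,\mathbf s)$.*

Unlike Theorem 1(ii), this obstruction needs no special choice of costs and applies to arbitrarily small fixed powers. Its proof is in Appendix B.

### 3.3 Proof of Theorems 1 and 2

The proof uses a combinatorial lemma, a deviation lemma and a log-concavity lemma.

**Lemma 3.** *(i) A team has no fork if and only if its objective is matroidal. (ii) Neither team has a fork if and only if the rule is a quota rule.*

**Proof.** (i) Given $C,a,b,c$, let $D=\mathcal N\setminus(C+a+b+c)$. Definition 1 says that $I=D+a$ and $I'=D+b+c$ belong to $\mathcal I_i$, while $I+b$ and $I+c$ do not. Forks are therefore exactly the failures of augmentation with $|I\setminus I'|=1$ and $|I'\setminus I|=2$.

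This special case of augmentation implies the general one, by a standard induction on $|I\setminus I'|$ (Schrijver, 2003, Chapter 39). If $I\subset I'$, there is nothing to prove. Otherwise choose $a\in I\setminus I'$. Applying the induction hypothesis twice, starting from $I-a$, gives distinct $b,c\in I'\setminus I$ with $I-a+b+c\in\mathcal I_i$. The special case then puts $I+b$ or $I+c$ in $\mathcal I_i$.

(ii) A quota rule has no fork, since $|C+a|=|C+b|$. Conversely, suppose neither team has one. The sets that are losing for $A$ form the family $\mathcal I_B$. By (i), both $\mathcal I_A$ and $\mathcal I_B$ are matroids. Hence all of $A$'s minimal winning sets have one size $q$, and all of its maximal losing sets have one size $h$. It suffices to prove $q=h+1$.

Take a maximal losing set $H$ and a battle $e\notin H$. The set $H+e$ is winning. If it is not minimal, then $H-a+e$ is winning for some $a\in H$.

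Because $a$ matters, some maximal losing set $H'$ omits $a$. Augmenting $H-a$ from $H'$ gives $b\notin H$ such that $H-a+b$ is losing. In particular $b\ne e$. With $C=H-a$, the sets $C+e$ and $C+a+b$ are winning, while $C+a$ and $C+b$ are losing. This is a fork, a contradiction. So $H+e$ is minimal, and $q=h+1$. ∎

**Lemma 4.** *If $A$ has a fork and the battles are Tullock with powers in $(1/2,1]$, then $\inf_{\mathbf y}\sup_{\mathbf x}U(\mathbf x,\mathbf y)>V^*$ on a nonempty open set of cost profiles. With lottery battles, the difference exceeds $1/100$ on such a set.*

**Proof.** Let $(C,a,b,c)$ be a fork and let $\gamma\in(0,1)$. Define two ratio vectors that equal one outside $\{a,b,c\}$ and satisfy

$$(z'_a,z'_b,z'_c)=\Bigl(\tfrac1\gamma,0,0\Bigr),\qquad(z''_a,z''_b,z''_c)=\Bigl(0,\tfrac1{1-\gamma},\tfrac1{1-\gamma}\Bigr).$$

If $y_a\le\gamma(y_a+y_b+y_c)$, then $\mathbf z'$ is affordable against $\mathbf y$. Otherwise $\mathbf z''$ is. By Lemma 1,

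$$\inf_{\mathbf y}\sup_{\mathbf x}U(\mathbf x,\mathbf y)-V^*\ \ge\ \min\{G(\mathbf z'),G(\mathbf z'')\}-G(\mathbf 1).\tag{1}$$

The right side is continuous in costs, so it is enough to make it large at one cost profile.

Costs can produce any $\mathbf p^*\in(0,1)^n$. Let $p_t^*\to1$ on $C$, and $p_t^*\to0$ outside $C+a+b+c$. The three values of $G$ in (1) converge to their values under the three-battle rule $F=1-(1-p_a)(1-p_bp_c)$. It remains to treat that rule.

Since $r_b+r_c>1$, we can choose $\gamma$ so close to one that

$$\gamma^{r_a}+(1-\gamma)^{r_b+r_c}<1.$$

Let $A$'s odds at $\mathbf z=\mathbf 1$ in battles $a,b,c$ be $\gamma^{r_a}\varepsilon^2$, $(1-\gamma)^{r_b}\varepsilon$ and $(1-\gamma)^{r_c}\varepsilon$. As $\varepsilon\to0$, both $G(\mathbf z')/\varepsilon^2$ and $G(\mathbf z'')/\varepsilon^2$ tend to one. Meanwhile $G(\mathbf 1)/\varepsilon^2$ tends to the left side of the last display. So (1) is positive for small $\varepsilon$.

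For lotteries, take $\gamma=1/2$ and odds $1/6,1/2,1/2$. The right side of (1) is then $1/4-5/21=1/84$. ∎

**Lemma 5 (Log-concavity).** *If $\mathcal W_A$ is matroidal, then $R(\boldsymbol\lambda)=F(1-e^{-\lambda_1},\dots,1-e^{-\lambda_n})$ is log-concave on $[0,\infty)^n$.*

We prove this in Section 3.4.

**Proof of Theorem 2.** Lemma 3 gives (a)⇔(b).

For (b)⇒(c), put $\Lambda_t=-\log(1-P_t)$, which is concave by Assumption 1. For interior $\mathbf y$,

$$U(\mathbf x,\mathbf y)=R\bigl(\Lambda_1(x_1/y_1),\dots,\Lambda_n(x_n/y_n)\bigr).\tag{2}$$

Since $R$ is nondecreasing and log-concave, $U(\cdot,\mathbf y)$ is log-concave.

For (c)⇒(d), note that $\partial U/\partial x_t=S_t/s_t$ at $(\mathbf s,\mathbf s)$, which does not depend on $t$. Thus $\mathbf s$ is a stationary point of the concave function $\log U(\cdot,\mathbf s)$ on the interior of $\Delta$. It is a maximizer there, and on all of $\Delta$ by continuity. This step applies to any technologies satisfying Assumption 1.

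Lemma 4 gives (d)⇒(a).

Finally, suppose that $\mathbf x\ne\mathbf s$ is also a best response, and let $\bar{\mathbf x}=(\mathbf x+\mathbf s)/2$. By strict concavity, the argument of $R$ in (2) at $\bar{\mathbf x}$ dominates the average of its arguments at $\mathbf x$ and $\mathbf s$, strictly in some coordinate. The function $R$ is strictly increasing on the positive orthant. Hence

$$U(\bar{\mathbf x},\mathbf s)>\sqrt{U(\mathbf x,\mathbf s)\,U(\mathbf s,\mathbf s)}=V^*,$$

a contradiction. ∎

**Proof of Theorem 1.** Under a quota rule, neither team has a fork. Theorem 2 for both teams and Lemma 2 give (i).

Under any other rule, one team, say $A$, has a fork. At the costs supplied by Lemma 4, Proposition 1 shows that

$$\sup_{\mathbf x'}U(\mathbf x',\mathbf y)-\inf_{\mathbf y'}U(\mathbf x,\mathbf y')>0$$

at every pure profile $(\mathbf x,\mathbf y)$. For lotteries the difference exceeds $1/100$. This difference is the sum of the two managers' gains from deviating, which proves (ii). ∎

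### 3.4 Proof of the Log-concavity Lemma

We use one published result. Let $\mathcal J$ be a nonempty set of nonnegative integer vectors with a common coordinate sum. It is *M-convex* if, whenever $\alpha,\beta\in\mathcal J$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in\mathcal J$. For such a set, the polynomial

$$f_{\mathcal J}(\boldsymbol\lambda)=\sum_{\alpha\in\mathcal J}\frac{\boldsymbol\lambda^\alpha}{\alpha!}$$

is log-concave on the positive orthant (Brändén and Huh, 2020, Theorems 3.10 and 2.30).

Give battle $t$ an independent Poisson variable with mean $\lambda_t$, and let $A$ win the battle when that variable is positive. Writing $T(\alpha)=\{t\in\mathcal N:\alpha_t>0\}$, we have

$$R(\boldsymbol\lambda)=e^{-\sum_t\lambda_t}\sum_{\alpha:\,T(\alpha)\in\mathcal W_A}\frac{\boldsymbol\lambda^\alpha}{\alpha!}.\tag{3}$$

For $D\ge n$, add a coordinate indexed by $0$. Let $\mathcal J_D$ consist of the vectors $(\alpha_0,\dots,\alpha_n)$ with sum $D$ and $T(\alpha)\in\mathcal W_A$.

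We claim that $\mathcal J_D$ is M-convex. Recall that $\mathcal W_A$ is the family of spanning sets of a matroid, and let $\alpha_i>\beta_i$. If $T(\alpha-e_i)$ still spans, any $j$ with $\alpha_j<\beta_j$ will do. Otherwise $i\in\mathcal N$, $\alpha_i=1$, $\beta_i=0$, and the rank of $T(\alpha)-i$ is one short of full. Since $T(\beta)$ spans, some $j\in T(\beta)$ restores full rank. This $j$ lies outside $T(\alpha)-i$ and differs from $i$. Hence $\alpha_j=0<\beta_j$, which proves the claim.

Set the added variable equal to $D$. The function

$$\frac{D!}{D^D}f_{\mathcal J_D}(D,\boldsymbol\lambda)=\sum_{\substack{T(\alpha)\in\mathcal W_A\\|\alpha|\le D}}\frac{D!}{(D-|\alpha|)!\,D^{|\alpha|}}\cdot\frac{\boldsymbol\lambda^\alpha}{\alpha!}$$

is log-concave in $\boldsymbol\lambda$, where now $\alpha=(\alpha_1,\dots,\alpha_n)$. The first factor in each term is at most one and tends to one as $D\to\infty$. By dominated convergence, the sum in (3) is a pointwise limit of log-concave functions. So $R$ is log-concave on the positive orthant, and on its closure by continuity. ∎

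### 3.5 Proof of Theorem 3

By Theorem 2, log-concavity fails at some costs whenever a weighted rule has a fork, so a different argument is needed. We show that the budget constraint imposes a quadratic penalty on every deviation. We then show that the level sets of $F$ are too flat to repay it.

Let $Y$ be $A$'s weighted score and $\sigma^2$ its variance. Put $\kappa(\mathbf p)=\Pr(Y=Q)$ and $\omega_t(\mathbf p)=\theta_t(\mathbf p)/\kappa(\mathbf p)$. Norms are Euclidean.

**Lemma 6.** *Fix $m$ and $\delta$. Consider a sequence of weighted rules and vectors $\mathbf p\in[0,1]^n$, with $n\to\infty$, such that (W1) holds at $\mathbf p$ and $\mathbf w\cdot\mathbf p-Q=o(n)$. Then $\sigma^2$ is of exact order $n$ and $\kappa=e^{-o(n)}$. Moreover, uniformly in $t\ne u$,*

$$\omega_t=w_t+o(1),\qquad\frac{\partial\omega_t}{\partial p_t}=o(1),\qquad\frac{\partial\omega_t}{\partial p_u}=\frac{b_tw_u}{\sigma^2}+o(1/n),$$

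*where $b_t=p_tw_t^2-w_t(w_t+1)/2$.*

The proof is in Appendix B. Because the lemma holds along every such sequence, its estimates are uniform over any family with common $m$, $\delta$ and a common $o(n)$ bound.

Suppose that Theorem 3 fails for some $m$ and $\delta$. By Lemma 2, there is a sequence of contests with $n\to\infty$, satisfying (W1) and $\mathbf w\cdot\mathbf p^*-Q=o(n)$, in which some manager has a weakly profitable deviation from $(\mathbf s,\mathbf s)$.

Team $B$'s rule has the same weights and threshold $\sum_tw_t-Q+1$, so the hypotheses are symmetric. We may therefore assume that $U(\mathbf x,\mathbf s)\ge V^*$ for some $\mathbf x\ne\mathbf s$. Put

$$z_t=x_t/s_t,\qquad d_t=P_t(z_t)-p_t^*.$$

Then $\mathbf d\ne0$ and $F(\mathbf p^*+\mathbf d)\ge F(\mathbf p^*)$.

*Step 1: the quadratic penalty.* Write $\bar p_t=1-p_t^*$. Concavity of $-\log(1-P_t)$ gives

$$P_t'(1)(z_t-1)\ \ge\ -\bar p_t\log(1-d_t/\bar p_t)\ \ge\ d_t+d_t^2/2.$$

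For the second inequality, note that the middle expression vanishes at $d_t=0$ and has derivative $1+d_t/(\bar p_t-d_t)$, with $0<\bar p_t-d_t\le1$.

Multiply by $\omega_t(\mathbf p^*)$ and sum over $t$. The left side becomes $\kappa^{-1}\sum_tS_t(z_t-1)$, which is zero by the budget constraint. Since $\omega_t\ge1/2$ for large $n$,

$$\boldsymbol\omega(\mathbf p^*)\cdot\mathbf d\le-\tfrac14\|\mathbf d\|^2.\tag{4}$$

*Step 2: the deviation is small on average.* By (4) and Lemma 6,

$$\mathbf w\cdot\mathbf d\le-\tfrac14\|\mathbf d\|^2+o(n).$$

On the other hand, the inequality of Hoeffding (1963) gives

$$e^{-o(n)}=\kappa(\mathbf p^*)\le V^*\le F(\mathbf p^*+\mathbf d)\le\exp\Bigl(-\frac{2\,[Q-\mathbf w\cdot(\mathbf p^*+\mathbf d)]_+^2}{m^2n}\Bigr).$$

Hence $\mathbf w\cdot\mathbf d\ge-o(n)$, and so $\|\mathbf d\|^2=o(n)$.

It follows that $|\mathbf w\cdot\mathbf d|=o(n)$ and that only $o(n)$ coordinates satisfy $|d_t|>\delta/2$. Lemma 6, with $\delta/2$ in place of $\delta$, therefore applies uniformly on the segment $\mathbf p^*+\tau\mathbf d$, $0\le\tau\le1$.

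*Step 3: the payoff falls along the segment.* Let $g(\tau)=\boldsymbol\omega(\mathbf p^*+\tau\mathbf d)\cdot\mathbf d$. It has the sign of the derivative of $F(\mathbf p^*+\tau\mathbf d)$. Lemma 6 and the bound $\sum_t|d_t|\le\sqrt n\,\|\mathbf d\|$ give

$$g'(\tau)=\frac{\mathbf b\cdot\mathbf d}{\sigma^2}\,(\mathbf w\cdot\mathbf d)+o(\|\mathbf d\|^2),$$

$$\frac{\mathbf b\cdot\mathbf d}{\sigma^2}=O\Bigl(\frac{\|\mathbf d\|}{\sqrt n}\Bigr),\qquad\mathbf w\cdot\mathbf d=g(\tau)+o(\sqrt n\,\|\mathbf d\|).$$

By Step 2, $\|\mathbf d\|/\sqrt n\to0$. Thus $|g'(\tau)|\le\epsilon_n\bigl(|g(\tau)|+\|\mathbf d\|^2\bigr)$ for some $\epsilon_n\to0$.

Let $M=\max_\tau|g(\tau)-g(0)|$. By (4), $g(0)<0$ and $\|\mathbf d\|^2\le4|g(0)|$. Hence $M\le\epsilon_n(M+5|g(0)|)$. For large $n$ this gives $M<|g(0)|$, so $g$ is negative on $[0,1]$. Therefore $F(\mathbf p^*+\mathbf d)<F(\mathbf p^*)$, a contradiction. ∎

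## 4 Discussion

This section examines the curvature assumption, removes the managers' commitment, and interprets the theorems.

### 4.1 The Role of Assumption 1

Strictness in Assumption 1 serves only to give uniqueness under quota rules. The underlying concavity is exactly what existence requires.

**Proposition 2.** *Fix budgets and a quota $2\le q\le n-1$, and let all battles share one reduced form $\phi$. A pure equilibrium exists at every cost profile if and only if $-\log(1-\phi(z))$ and $-\log\phi(1/z)$ are concave.*

For example, all-pay auctions have $\phi(z)=z/2$ for $z\le1$ and $\phi(z)=1-1/(2z)$ for $z\geq1$ (Hillman and Riley, 1989). This function is concave, but $-\log(1-\phi)$ is strictly convex on $(0,1)$. With all-pay battles, even simple majority lacks a pure equilibrium at some costs.

### 4.2 Renegotiation

Kuang, Lu and Zhu obtain timing invariance under precommitment and leave open what happens without it. Suppose the battles are played in a fixed sequence of clusters. Before each cluster, the managers observe all earlier promises and results. They then simultaneously promise rewards to that cluster's players out of their unpromised funds. Earlier promises stand, the last cluster receives whatever remains, and each battle is resolved by the reduced form of Section 2.1.

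**Proposition 3.** *Under a quota rule and Assumption 1, this game has a pure subgame-perfect equilibrium with the following property. Whenever the contest is undecided and both managers have funds, opposing players are promised the same fraction of their managers' remaining funds. Every equilibrium gives $A$ the winning probability $V^*$.*

Shares respond to early results, since pivotalities do. But both managers respond in the same way, so every battle that matters is still won with probability $p_t^*$.

### 4.3 Implications and Applications

**Elections.** Theorem 3 justifies allocating by pivotality in large, close, weighted elections without approximating the payoff. By Lemma 6, as contests grow and $(\mathbf w\cdot\mathbf p^*-Q)/n\to0$, Tullock shares become proportional to

$$w_t\,r_t\,p_t^*(1-p_t^*)\,(1+o(1)).$$

Because $n_0$ is not explicit, the theorem does not certify any particular electoral college.

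**Chambers and regions.** Suppose $A$ needs majorities in both of two chambers, or in two of three regions, and all battles are evenly matched Tullock battles with a fixed power in $(0,1]$. In standardized win counts, the limiting victory set is a quadrant or a union of orthants. Neither is a half-space. By Theorem 4, no pure equilibrium exists once the chambers or regions are large.

**Procurement and networks.** A bidder who must win a minimum number of comparisons in each of several disjoint categories, and a minimum overall, has a matroidal objective. So does a team whose victories must connect all nodes of a network. Under Assumption 1, such a team gains nothing over the mirror value from seeing an optimally chosen rival schedule. Unless the rule is a quota rule, however, the rival has a fork. With Tullock powers in $(1/2,1]$ and suitable costs, she profits from seeing the team's schedule and concentrating on one way to block it.

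## 5 Concluding Remarks

Every pure equilibrium of the allocation game is aligned, whatever the victory rule. The rule determines whether such an equilibrium exists. For Tullock powers in $(1/2,1]$, existence at all costs requires a matroid on each side, and hence a quota. In large contests decided by a fixed number of contested group counts, existence at given costs requires a nearly weighted rule. Weighted rules do deliver it, under the conditions of Theorem 3.

Three questions remain open here. The first is the form of mixed equilibria when a fork can be exploited. The second is an explicit size threshold in Theorem 3, together with the treatment of lopsided races. The third is whether rewards tied to individual battle outcomes preserve alignment.

# Appendix

## A Proofs for Section 2

### Proof of Lemma 1

For $\varepsilon\in(0,1)$, let $x_t=(1-\varepsilon)y_tz_t+\varepsilon'$, where $\varepsilon'>0$ is chosen so that $\sum_tx_t=1$. If $y_t=0$, team $A$ wins battle $t$ for sure. If $y_t>0$, it wins with probability at least $P_t((1-\varepsilon)z_t)$. Hence $U(\mathbf x,\mathbf y)\ge G((1-\varepsilon)\mathbf z)$. Let $\varepsilon\to0$. ∎

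## B Proofs for Section 3

### Proof of Lemma 6

Condition (W1) gives $\delta^2(1-\delta)n\le\sigma^2\le m^2n$.

**Step 1: a local estimate.** Let $\ell(j)=\log\Pr(Y=j)$. We show that for any sequence of integers $j=\mathbb EY+o(n)$,

$$\ell(j)=-o(n),\qquad\ell(j+1)-\ell(j)=o(1),\qquad\ell(j+1)-2\ell(j)+\ell(j-1)=-\sigma^{-2}+o(1/n).\tag{5}$$

Tilt the distribution by $e^{\vartheta Y}$. The battles remain independent, and each $p_t(1-p_t)$ changes by a factor between $e^{-m|\vartheta|}$ and $e^{m|\vartheta|}$. The derivative of the tilted mean is the tilted variance, which is of order $n$ for $|\vartheta|\le1$. Hence some $\vartheta=o(1)$ makes the tilted mean equal to $j$. The tilted standard deviation is $\tilde\sigma=(1+o(1))\sigma$.

Let $\psi$ be the tilted characteristic function of $Y-j$, and let $\Omega$ be the set of $\delta$-frequent weights. We have the identity

$$|1-p+pe^{iw\zeta}|^2=1-2p(1-p)(1-\cos w\zeta).$$

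It follows that, for $|\zeta|\le\pi$,

$$|\psi(\zeta)|\le\exp\Bigl(-cn\sum_{w\in\Omega}(1-\cos w\zeta)\Bigr)\le e^{-c'n\zeta^2},$$

where $c,c'>0$ depend only on $m$ and $\delta$. The last step uses $\gcd\Omega=1$, which makes $\zeta=0$ the only zero of the sum on $[-\pi,\pi]$, and the fact that there are finitely many possible sets $\Omega$. By the central limit theorem for bounded summands, $\psi(\zeta/\tilde\sigma)\to e^{-\zeta^2/2}$.

Let $a_l$ be the tilted probability that $Y=j+l$. Fourier inversion gives

$$a_l=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-il\zeta}\psi(\zeta)\,d\zeta.$$

Rescale $\zeta$ by $\tilde\sigma$ and apply dominated convergence to obtain

$$\tilde\sigma a_0\to\frac1{\sqrt{2\pi}},\qquad\tilde\sigma^2(a_{\pm1}-a_0)\to0,\qquad\tilde\sigma^3(a_1-2a_0+a_{-1})\to-\frac1{\sqrt{2\pi}}.$$

So the numbers $\epsilon_\pm=a_{\pm1}/a_0-1$ are $o(1/\sigma)$, and their sum is $-(1+o(1))\sigma^{-2}$. Consequently

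$$\log(1+\epsilon_+)+\log(1+\epsilon_-)=-\sigma^{-2}+o(1/n).$$

Tilting changes $\ell$ by an affine function with slope $\vartheta=o(1)$. This proves the last two claims in (5). For the first, Jensen's inequality gives

$$\Pr(Y=j)=a_0\,\mathbb Ee^{\vartheta(Y-j)}\ge a_0\,e^{\vartheta(\mathbb EY-j)}=e^{-o(n)}.$$

Taking $j=Q$ gives $\kappa=e^{-o(n)}$.

Deleting one or two battles preserves (W1) with $\delta/2$ for large $n$, and changes the mean and variance by $O(1)$. So (5) also holds, uniformly, for the scores $Y_{-t}$ and $Y_{-tu}$ that omit those battles.

**Step 2: pivotalities.** Fix $t$. For $0\le j\le m$, put $\pi_j=\Pr(Y_{-t}=Q-j)$ and $R_j=\pi_j/\pi_0$. Then

$$\theta_t=\sum_{j=1}^{w_t}\pi_j,\qquad\kappa=(1-p_t)\pi_0+p_t\pi_{w_t},$$

and therefore

$$\omega_t=\frac{R_1+\dots+R_{w_t}}{1-p_t+p_tR_{w_t}}.\tag{6}$$

By (5), $R_j=1+o(1)$. Since $R_j$ does not depend on $p_t$, equation (6) gives $\omega_t=w_t+o(1)$ and $\partial\omega_t/\partial p_t=o(1)$.

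For $u\ne t$, let $\ell$ now denote the log probability function of $Y_{-tu}$, and put $\xi_j=\ell(Q-j-w_u)-\ell(Q-j)$. Conditioning on battle $u$ yields

$$\frac{\partial\log\pi_j}{\partial p_u}=\chi(\xi_j),\qquad\text{where }\ \chi(\xi)=\frac{e^\xi-1}{1+p_u(e^\xi-1)}.$$

By (5), $\xi_j=o(1)$. Also, $\xi_j-\xi_0$ is a sum of $jw_u$ second differences of $\ell$, so it equals $-jw_u/\sigma^2+o(1/n)$. As $\xi\to0$, we have $\chi'(\xi)\to1$ uniformly in $p_u$. Hence

$$\frac{\partial R_j}{\partial p_u}=R_j\bigl(\chi(\xi_j)-\chi(\xi_0)\bigr)=-\frac{jw_u}{\sigma^2}+o(1/n).$$

Differentiating (6) now gives

$$\frac{\partial\omega_t}{\partial p_u}=\frac{w_u}{\sigma^2}\Bigl(p_tw_t^2-\frac{w_t(w_t+1)}2\Bigr)+o(1/n).\qquad∎$$

### Proof of Theorem 4

By Proposition 1, it suffices to prove the last assertion of the theorem. If it fails, there is a sequence of contests with $L\to\infty$ in which neither manager gains more than $1/L$ by deviating from $(\mathbf s,\mathbf s)$, while every weighted rule of the stated form errs with probability above $\varepsilon$.

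**Step 1: a Gaussian limit.** All probabilities are taken under $\mathbf p^*$. Let $K_j$ be $A$'s number of wins in group $j$, with variance $\sigma_j^2\ge L$. Put $Z_j=(K_j-\mathbb EK_j)/\sigma_j$, and let $X$ be the indicator that $A$ wins the contest.

Along a subsequence, $(\mathbf Z,X)$ converges in distribution to $(\bar{\mathbf Z},\bar X)$, where $\bar{\mathbf Z}$ is standard normal in $\mathbb R^J$. Since the summands are bounded and each $\sigma_j\to\infty$, we have $\mathbb Ee^{\mathbf h\cdot\mathbf Z}\to e^{\|\mathbf h\|^2/2}$ for every $\mathbf h$. This supplies the uniform integrability used below.

Let $V=\mathbb E\bar X=\lim V^*$. If $V\in\{0,1\}$, an extreme threshold makes the error tend to zero, a contradiction. So $0<V<1$.

**Step 2: the limit is a monotone rule.** For $e\in\{0,1\}$, let $C_e$ be the support of $\bar{\mathbf Z}$ given $\bar X=e$. No point of $C_0$ exceeds a point of $C_1$ strictly in every coordinate. Otherwise, far along the sequence, small balls around the two points would contain a losing count vector that dominates a winning one.

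The open upper set $\mathcal A=C_1+(0,\infty)^J$ is thus disjoint from $C_0$, and its closure contains $C_1$. The boundary of an upper set meets each line with direction $\mathbf 1$ at most once, so it has measure zero. Hence $\bar X$ is almost surely the indicator of $\bar{\mathbf Z}\in\mathcal A$.

Put $\boldsymbol\beta=\mathbb E[\bar X\bar{\mathbf Z}]$. Every line parallel to an axis meets $\mathcal A$ in an upper ray, possibly empty or full. So $\beta_j\ge0$, with equality only if the indicator of $\mathcal A$ is almost everywhere independent of coordinate $j$. Since $0<V<1$, it follows that $\boldsymbol\beta\ne0$.

**Step 3: deviations.** Fix $\mathbf h\in\mathbb R^J$, and let $z_t=\exp\bigl(h_j/(r_t\sigma_j)\bigr)$ for $t\in\mathcal N_j$. These ratios multiply $A$'s odds in group $j$ by $e^{h_j/\sigma_j}$. Therefore

$$G(\mathbf z)=\frac{\mathbb E[Xe^{\mathbf h\cdot\mathbf Z}]}{\mathbb Ee^{\mathbf h\cdot\mathbf Z}}\ \longrightarrow\ \Psi(\mathbf h):=e^{-\|\mathbf h\|^2/2}\,\mathbb E[\bar Xe^{\mathbf h\cdot\bar{\mathbf Z}}].$$

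The covariance of $X$ with the outcome of battle $t$ is $\theta_t^*p_t^*(1-p_t^*)=S_t/r_t$. Hence

$$\frac1{\sigma_j}\sum_{t\in\mathcal N_j}\frac{S_t}{r_t}=\mathbb E[XZ_j]\ \longrightarrow\ \beta_j.$$

Because $r_t\ge\underline r$, we have $r_t\sigma_j(z_t^{\pm1}-1)\to\pm h_j$ uniformly in $t\in\mathcal N_j$. It follows that

$$\sum_tS_t(z_t-1)\to\boldsymbol\beta\cdot\mathbf h,\qquad\sum_tS_t(z_t^{-1}-1)\to-\boldsymbol\beta\cdot\mathbf h.$$

If $\boldsymbol\beta\cdot\mathbf h<0$, then $\mathbf z$ is eventually affordable for $A$ against $\mathbf s$. Lemma 1 gives $G(\mathbf z)\le V^*+1/L$, so $\Psi(\mathbf h)\le V$. If $\boldsymbol\beta\cdot\mathbf h>0$, the reciprocal ratios are eventually affordable for $B$, so $\Psi(\mathbf h)\ge V$. By continuity, $\Psi=V$ on the hyperplane $\boldsymbol\beta^\perp$.

**Step 4: flatness.** Let $\bar{\mathbf Z}^\perp$ be the projection of $\bar{\mathbf Z}$ on that hyperplane. Step 3 says that

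$$\mathbb E[\bar Xe^{\mathbf h\cdot\bar{\mathbf Z}^\perp}]=V\,\mathbb Ee^{\mathbf h\cdot\bar{\mathbf Z}^\perp}\qquad\text{for all }\mathbf h\in\boldsymbol\beta^\perp.$$

By uniqueness of Laplace transforms, $\Pr(\bar X=1\mid\bar{\mathbf Z}^\perp)=V$ almost surely.

Since $\boldsymbol\beta\ge0$, each line with direction $\boldsymbol\beta$ meets $\mathcal A$ in an upper ray. Almost all of these rays have the same Gaussian measure $V$, so they start at the same value $c$ of $\boldsymbol\beta\cdot\bar{\mathbf Z}$. Thus $\bar X$ is almost surely the indicator of $\boldsymbol\beta\cdot\bar{\mathbf Z}\ge c$.

The bounding hyperplane has measure zero. By weak convergence, the test $\boldsymbol\beta\cdot\mathbf Z\ge c$ therefore misidentifies the winner with probability tending to zero. This test is a weighted rule with weight $\beta_j/\sigma_j$ on group $j$, a contradiction. ∎

## C Proofs for Section 4

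### Proof of Proposition 2

The implications (b)⇒(c)⇒(d) in Theorem 2 use only weak concavity and apply to any such technology. This proves sufficiency.

For necessity, suppose by symmetry that $\Lambda=-\log(1-\phi)$ is not concave. By continuity, there are $v>0$ and $\gamma\in(0,1)$ such that

$$\Lambda(v(1-\gamma))+\Lambda(v(1+\gamma))>2\Lambda(v).$$

Set $\rho_1=\rho_2=kv$. Let $\rho_t\to\infty$ in $q-1$ other battles and $\rho_t\to0$ in the remaining $n-q-1$. In the limit, $A$ needs one of the first two battles, and

$$G(z_1,z_2,1,\dots,1)\to1-e^{-\Lambda(vz_1)-\Lambda(vz_2)}.$$

By symmetry $s_1=s_2$, so $\mathbf z=(1-\gamma,1+\gamma,1,\dots,1)$ is affordable against $\mathbf s$. Near the limit it yields more than $V^*$. By Proposition 1, no pure equilibrium exists at those costs. ∎

### Proof of Proposition 3

At an undecided history, the set $\mathcal R$ of unplayed battles is governed by a quota between $1$ and $|\mathcal R|$. Let $a$ and $b$ be the remaining funds, and let $\mathcal C\subseteq\mathcal R$ be the next cluster.

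If $a,b>0$, let $\mathbf s$ be the salience schedule of the simultaneous game on $\mathcal R$ with these funds. Prescribe the promises $as_t$ and $bs_t$ for $t\in\mathcal C$. If only one manager has funds, she spreads them evenly over $\mathcal R$ and wins for sure. If neither has funds, there is no choice to make. Play after the contest is decided is arbitrary.

Under these strategies, the ratio of two positive funds stays constant, and it equals the reward ratio in every later battle that matters. The continuation payoff is therefore the mirror value of the remaining simultaneous game.

The horizon is finite, so it suffices to check one-stage deviations at histories with $a,b>0$. If $\mathcal C=\mathcal R$, Theorem 1(i) applies directly.

Otherwise, suppose $A$ promises $(v_t)_{t\in\mathcal C}$ and retains $a'\ge0$. Team $B$ retains $b'=b\bar s>0$, where $\bar s=\sum_{t\in\mathcal R\setminus\mathcal C}s_t$. Every later battle that matters is then fought at the reward ratio $a'/b'$, whatever the results in $\mathcal C$.

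So $A$'s payoff equals her payoff in the simultaneous game on $\mathcal R$, against $b\mathbf s$, from the allocation that gives $v_t$ to $t\in\mathcal C$ and $a's_t/\bar s$ to $t\in\mathcal R\setminus\mathcal C$. By Theorem 1(i), this is at most the mirror value. The argument for $B$ is the same.

The strategies are thus subgame perfect and give $A$ the payoff $V^*$. Since the game is constant-sum, every equilibrium gives that payoff. ∎
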